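\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}
\newcommand\F{{\mathbb F}}
\newcommand\OO{{\mathcal O}}
\newcommand\Sc{{\mathcal S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf Secret sharing on regular staircases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A bipartite access structure is a \emph{regular staircase} if its minimal
points follow each other in steps of the same width $w$ and height $h$. We ask
how the optimal share size depends on $w$, $h$ and the length of the
staircase. Assume $w\ge h$, $w\ge2$, and that $L\ge2$ minimal points lie off
the vertical axis. First, the Shannon complexity is shown to be
$$
  \frac{(2w-1)(Lw-1)}{w(2w-1)+(L-2)(wh+w-h)} .
$$
Second, a linear scheme attains this value whenever the structure has no
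tails, meaning that the group sizes do not let it deviate from the two-way
infinite staircase. In particular, such a staircase with $w=h$ has optimal
information ratio $2-1/w$, whatever its length. With tails, the scheme exceeds
the bound by at most $1$. The construction uses functions on a plane curve
with doubled components. Finally, optimal linear schemes are given, with no
restriction on the group sizes, for two further families whose Shannon
complexity was computed by Csirmaz, Mat\'u\v s and Padr\'o.
\end{abstract}

\section{Introduction}

In a perfect secret sharing scheme, introduced by Blakley \cite{blakley} and
Shamir \cite{shamir}, a dealer distributes shares of a secret among
participants. Sets in the \emph{access structure} $\Gamma$ are
\emph{qualified} and can recover the secret, while all other sets learn
nothing about it. The \emph{complexity}, or information ratio, of the scheme
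is the size of the largest share divided by the size of the secret. Its
infimum over all schemes for $\Gamma$ is $\sigma(\Gamma)$, and over linear
schemes it is $\lambda(\Gamma)$. The \emph{Shannon complexity}
$\kappa(\Gamma)$ is the best lower bound which follows from the Shannon
inequalities. Thus $\kappa(\Gamma)\le\sigma(\Gamma)\le\lambda(\Gamma)$.

The structure $\Gamma$ is \emph{bipartite} \cite{padro-saez} if the
participants form two groups $N_1$ and $N_2$, of sizes $n_1$ and $n_2$, and
the status of a set $J$ depends only on the point
$(|J\cap N_1|,|J\cap N_2|)$. The minimal qualified points
$(i_1,j_1),\dots,(i_\ell,j_\ell)$, listed so that $i_1<\dots<i_\ell$, form a
\emph{staircase} with widths $w_k=i_{k+1}-i_k$ and heights $h_k=j_k-j_{k+1}$.
Following Csirmaz, Mat\'u\v s and Padr\'o \cite{cmp}, the staircase is
\emph{regular} if all widths equal some $w$ and all heights equal some $h$.
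The basic example is voting by teams. Any $w$ members of the first group make
up one vote, so do any $h$ members of the second, and $T$ votes are needed:
\begin{equation}\label{eq:teams}
   \lfloor i/w\rfloor+\lfloor j/h\rfloor\ge T,
   \qquad\mbox{where } n_1\ge Tw,~ n_2\ge Th .
\end{equation}

Optimal schemes are known for few non-ideal staircases. Farr\`as,
Metcalf-Burton, Padr\'o and V\'azquez \cite[Theorem 5]{fmpv}, extending
\cite{metcalf}, settled the case of two points $(i_1,j_1)$, $(i_2,0)$ with
$i_1\ge 1$. Huang and Chen \cite{huang-chen} recently generalized their
method to one-element extensions of matroid ports. In \cite{cmp} the Shannon
complexity was found for two-point staircases, for regular staircases with
$w=h$, and for a range of staircases of height $1$. Matching schemes were
given there for regular staircases of height $1$ and for one further
structure. For regular staircases with $h\ge2$ and three or more steps we
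know of no earlier optimal scheme. Even for $w=h=2$ we know of no earlier
upper bound on $\sigma$ which is independent of the length. This paper asks
what a long regular staircase really costs.

We say that a regular staircase has a \emph{tail} if
$$
  i_1\ge1 \mbox{ and } n_2\ge j_1+h, \qquad\mbox{or}\qquad
  j_\ell\ge1 \mbox{ and } n_1\ge i_\ell+w .
$$
Having no tails means that on the rectangle $[0,n_1]\times[0,n_2]$ the
structure agrees with the staircase continued indefinitely in both directions,
see Figure \ref{fig:stairs}. This is the case for (\ref{eq:teams}), and for
every regular staircase when the group sizes are the smallest possible,
$n_1=i_\ell$ and $n_2=j_1$.

\begin{figure}[htb]
\begin{center}\begin{tikzpicture}[scale=0.55]
\draw[very thin](0,0) grid (9,6);
\foreach\x in{0,...,9}{\draw(\x,-0.15) node[below]{$\scriptstyle\x$};}
\foreach\y in{0,...,6}{\draw(-0.15,\y) node[left]{$\scriptstyle\y$};}
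\draw[line width=1.5pt](1,6)--(1,5)--(4,5)--(4,3)--(7,3)--(7,1)--(9,1);
\draw[fill](1,5)circle(4pt) (4,3)circle(4pt) (7,1)circle(4pt);
\draw[fill=white](0,6)circle(4pt) (3,4)circle(4pt) (6,2)circle(4pt)
  (9,0)circle(4pt);
\end{tikzpicture}\end{center}
\vskip -14pt
\caption{A staircase without tails, with $w=3$, $h=2$, $L=3$. Hollow dots are
the maximal unqualified points. The optimal complexity is $20/11$.}
\label{fig:stairs}
\end{figure}

\subsection*{Main results}

Interchanging the groups if necessary, we may assume $w\ge h$.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a regular staircase with $w\ge h$ and $w\ge2$. Let $L$ be the
number of its points with $i_k\ge1$, and suppose $L\ge2$. Then
\begin{equation}\label{eq:main}
  \kappa(\Gamma)=\frac{(2w-1)(Lw-1)}{w(2w-1)+(L-2)(wh+w-h)} .
\end{equation}
If $\Gamma$ has no tails, then over every sufficiently large prime field it
has a linear scheme of this complexity, and so
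$\lambda(\Gamma)=\sigma(\Gamma)=\kappa(\Gamma)$. With tails,
$\lambda(\Gamma)\le\kappa(\Gamma)+1$.
\end{theorem}

The excluded regular staircases are either ideal or, after interchanging the
groups, among those settled in \cite{fmpv}. The results of the paper are
arranged as follows.

a) Section \ref{sec:lower} proves a lower bound for staircases with arbitrary
heights and widths at least $2$. It extends \cite[Theorem 4.3]{cmp}, where
all heights are $1$. The three values computed separately in \cite{cmp} for
regular staircases are the cases $\ell=L=2$, $w=h$ and $h=1$ of
(\ref{eq:main}).

b) Section \ref{sec:linear} contains the construction and completes the proof
of Theorem \ref{thm:main}. In particular, the optimal complexity of
(\ref{eq:teams}) is given by (\ref{eq:main}) with $L=T\ge2$. When $w=h$ it is
$2-1/w$ for every $T\ge2$. When $w>h$ it increases with $T$ from $2-1/w$
towards $w(2w-1)/(wh+w-h)$, which is below $2w/h$.

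c) In Section \ref{sec:further} the Shannon complexities found in
\cite[Theorems 4.1 and 4.4]{cmp}, for two-point staircases and for staircases
of height $1$ with unequal widths, are attained by linear schemes for all
group sizes.

As in \cite{cmp,fmpv}, the scheme of Theorem \ref{thm:main} mixes two
unbalanced schemes. Its shares are residues modulo comaximal ideals, an idea
going back to Asmuth and Bloom \cite{asmuth}. Algebraic curves and bivariate
interpolation were used for secret sharing by Chen and Cramer
\cite{chen-cramer} and by Tassa and Dyn \cite{tassa-dyn}. The new ingredient
is a curve carrying a function which moves the whole configuration by one
step of the staircase.

\section{Definitions and basic tools}\label{sec:tools}

The Shannon complexity is the minimum of the largest rank of a participant
over polymatroids $r$ on $\{0\}\cup N_1\cup N_2$ in which $r(0\cup J)-r(J)$
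is $0$ for qualified $J$ and $1$ for unqualified $J$. After averaging over the
permutations of the two groups, $r(J)=f(i,j)$ depends only on the point of
$J$, see \cite{cmp,fmpv}. Let $g=f+1$ at unqualified points and $g=f$ at
qualified ones. A function $f$ on the rectangle with $f(0,0)=0$ comes from
such a polymatroid exactly when the horizontal and vertical differences of
both $f$ and $g$ are non-negative and non-increasing in both coordinates. Put
$$
  X(i,j)=f(i,j)-f(i-1,j),\qquad Y(i,j)=f(i,j)-f(i,j-1).
$$
The share sizes are $H=f(1,0)$ and $V=f(0,1)$, thus $0\le X\le H$ and
$0\le Y\le V$. Suppose $(i,j)$ is qualified and $(i-1,j)$ is not. The
conditions on $g$ give
\begin{equation}\label{eq:strong}
  X(i,j)\ge1,\qquad\mbox{and}\qquad X(i,j)\ge X(i+1,j)+1
  ~\mbox{ if } i<n_1 .
\end{equation}
The same holds for $Y$ in the vertical direction.

\begin{lemma}\label{lemma:extend}
If $\Gamma'$ has the same staircase as $\Gamma$ and group sizes $i_\ell$ and
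$j_1$, then $\kappa(\Gamma)\le\kappa(\Gamma')$.
\end{lemma}
\begin{proof}
Given $f'$ for $\Gamma'$, let $f(i,j)=f'(\min\{i,i_\ell\},\min\{j,j_1\})$.
The truncation does not change the status of a point, so $g$ arises from $g'$
in the same way. Each difference of $f$ or $g$ is either the difference at
the truncated point, or is zero because its own coordinate is past the
truncation. Hence the differences remain non-negative and non-increasing.
\end{proof}

In a linear scheme the dealer picks a uniform element of a vector space over
a finite field $\F$. The shares and the secret are linear functions of this
element, and their sizes are the dimensions of their ranges. The
\emph{kernel} of a set $J$ consists of the elements for which all shares of
$J$ are zero. The set $J$ recovers the secret exactly when the secret vanishes
on its kernel. It learns nothing exactly when the secret takes all possible
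values on its kernel.

\section{A lower bound on the Shannon complexity}\label{sec:lower}

The first and last estimates in the proof below are those of
\cite[Lemma 3.2]{cmp}. The middle one, which compares two rows along two
consecutive steps, accounts for the heights.

\begin{theorem}\label{thm:lower}
Suppose $\ell\ge2$, $i_1\ge1$, and all widths are at least $2$. Then
$$
  H+(V-1)\sum_{k=1}^{\ell-1}\frac1{w_k-1}
   +V\sum_{k=1}^{\ell-2}\frac{h_k-1}{w_k+w_{k+1}-1}\ge\ell .
$$
If $i_1=0$ and $\ell\ge3$, the inequality holds for the staircase with its
first point left out.
\end{theorem}
\begin{proof}
For $1\le k<\ell$ let $p_k$ be the average of $X(i,j_k)$, and $q_k$ the
average of $X(i,j_k-1)$, over the $w_k-1$ values $i_k<i<i_{k+1}$. Both sums
telescope, and (\ref{eq:strong}) in the vertical direction gives
\begin{equation}\label{eq:l1}
   (w_k-1)(q_k-p_k)=Y(i_k,j_k)-Y(i_{k+1}-1,j_k)\le V-1 .
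\end{equation}

Let $1\le k\le\ell-2$ and $\Delta=w_k+w_{k+1}-1$. Consider the rows $j_{k+1}$
and $j_k-1$ between the columns $i_k$ and $i_{k+2}-1$. Each has $\Delta$
edges, and in each the first qualified point is in column $i_{k+1}$. In the
row $j_{k+1}$ the last $w_{k+1}-1$ edges have average $p_{k+1}$, so by
(\ref{eq:strong}) each of the first $w_k$ edges is at least $p_{k+1}+1$. Thus
$$
   f(i_{k+2}-1,j_{k+1})-f(i_k,j_{k+1})\ge\Delta p_{k+1}+w_k .
$$
In the row $j_k-1$ the first $w_k-1$ edges have average $q_k$. The next edge
is at most $q_k$, and by (\ref{eq:strong}) the remaining ones are at most
$q_k-1$. Thus
$$
   f(i_{k+2}-1,j_k-1)-f(i_k,j_k-1)\le\Delta q_k-(w_{k+1}-1).
$$
The two rows are at distance $h_k-1$ and $0\le Y\le V$. Therefore the first
left hand side exceeds the second by at most $(h_k-1)V$, and
\begin{equation}\label{eq:l2}
   \Delta\,(p_{k+1}+1-q_k)\le(h_k-1)V .
\end{equation}

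Finally, (\ref{eq:strong}) gives $H\ge X(i_1,j_1)\ge p_1+1$ and
$q_{\ell-1}\ge X(i_\ell,j_{\ell-1}-1)\ge1$. Divide (\ref{eq:l1}) by $w_k-1$
and (\ref{eq:l2}) by $\Delta$, and add all these inequalities. The averages
cancel, leaving the claim. If $i_1=0$, the same argument applies starting
from $k=2$.
\end{proof}

For the staircase of Theorem \ref{thm:main} the inequality reads
\begin{equation}\label{eq:line}
   H+\frac{L-1}{w-1}\,(V-1)+\frac{(L-2)(h-1)}{2w-1}\,V\ge L .
\end{equation}
Equality with $H=V$ holds precisely at the value in (\ref{eq:main}). As the
coefficients of $H$ and $V$ are positive, $\max\{H,V\}$ is at least this
value.

\section{Linear schemes for regular staircases}\label{sec:linear}

In this section $\Gamma$ is a regular staircase with $\ell\ge2$, and $w$ and
$h$ are arbitrary positive integers. We do not assume $w\ge h$, because the
construction will also be applied with the groups interchanged. Put
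$$
  e=\max\{w-h,0\},\qquad e'=\max\{h-w,0\},\qquad s=wh+e,
$$
$$
  d=s+w(h-1)=h(2w-1)+e' .
$$
For $0\le c\le\ell$ let
$$
   a_c=i_1+cw-1,\qquad b_c=j_1-(c-1)h-1 .
$$
Those points $(a_c,b_c)$ which have non-negative coordinates are the
\emph{corners} of $\Gamma$; they are the hollow dots of Figure
\ref{fig:stairs}. An unqualified point $(i,j)$ with $i\ge i_1$ and
$j\ge j_\ell$ is coordinatewise below the corner whose index $c$ is the
largest with $i_c\le i$. If $\Gamma$ has no tails, then points with $i<i_1$
are below $(a_0,b_0)$, and points with $j<j_\ell$ are below
$(a_\ell,b_\ell)$. In that case every unqualified point is below a corner.

\begin{proposition}\label{prop:scheme}
Let $L'$ be the number of points of the staircase with $j_k\ge1$. Over every
sufficiently large prime field there is a linear distribution of shares with
secret size $s$, share size at most $d$ in $N_1$, and share size at most
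$w(2w-1)+L'we'$ in $N_2$, such that
\begin{itemize}
\item[\upshape a)] qualified sets recover the secret;
\item[\upshape b)] sets whose point is below a corner learn nothing.
\end{itemize}
\end{proposition}

Roughly speaking, the dealer picks a function on a curve in the $(x,y)$
plane. Members of $N_1$ see it on a line $x=\xi$, and members of $N_2$ see it
on the lines $y^w=\eta$. The curve carries a function $u$ which leaves the
secret unchanged, and which behaves at infinity like $x^w/y^{wh}$.
Multiplication by $u$ therefore trades $w$ members of $N_1$ for $h$ members
of $N_2$, and it suffices to get a single step right.

\subsection{The curve}

Let $\F$ be a large prime field, and choose $\gamma\in\F$ with $\gamma\ne0$
and $\gamma^s\ne1$. Define the polynomials
$$
  D=y^s-1,\qquad E=(y-\gamma)^{e'},\qquad
  M=\frac{x^w-y^{wh}}{x-y^h},\qquad C=E\,(x-y^h)\,M^2 .
$$
Both $y$ and $D$ are coprime to $E$. As a polynomial in $x$, $M$ is monic of
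degree $w-1$, and $C$ has degree $2w-1$ with leading coefficient $E$. As a
polynomial in $y$, $C$ has degree $d$ and leading coefficient $-1$. Hence the
rings
$$
   R=\F[x,y]/(C)\quad\subset\quad K=\F(x)[y]/(C)
$$
have the basis $1,y,\dots,y^{d-1}$ over $\F[x]$ and over $\F(x)$,
respectively.

Let $\OO$ be the local ring of rational functions in $x$ whose numerator has
degree at most that of the denominator. Its maximal ideal is $x^{-1}\OO$. Put
$$
  \Lambda=\OO+\OO y+\dots+\OO y^{d-1}\subset K,\qquad
  \Sc=\{z\in K: z\Lambda\subseteq\Lambda\}.
$$
Clearly $\Sc$ is a ring containing $\OO$.

\begin{lemma}\label{lemma:fractions}
Let $P,Q\in\F[y]$, where $Q\neq0$ is coprime to $E$ and $\deg P\le\deg Q$.
Then $Q$ is invertible in $K$, and $P/Q\in\Sc$.
\end{lemma}
\begin{proof}
Let $n=\deg Q$ and $\tilde C=x^{1-2w}C\in\OO[y]$. Modulo $x^{-1}$ the
polynomial $\tilde C$ reduces to $E$. Consider the $\OO$-linear map
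$$
   (\alpha,\beta)\mapsto Q\alpha+\tilde C\beta
$$
from pairs of polynomials in $\OO[y]$ with $\deg\alpha<d$, $\deg\beta<n$ to
polynomials of degree less than $d+n$. Both modules are free of rank $d+n$.
Modulo $x^{-1}$ the map is injective, since $Q\alpha+E\beta=0$ forces $Q$ to
divide $\beta$, and then $\beta=\alpha=0$. Its determinant is thus a unit of
$\OO$, and the map is bijective. Consequently for every $\alpha_0\in\Lambda$
there is an $\alpha\in\Lambda$ with $P\alpha_0=Q\alpha$ in $K$. The case
$P=\alpha_0=1$ shows that $Q$ is invertible.
\end{proof}

In particular $y$ and $D$ are invertible in $K$. Define
$$
  u=\frac{x^wy^e-1}{D}=1+\frac{y^e(x-y^h)M}{D}\in K,
  \qquad I=MR+DR .
$$
Let $S=\F[y]/(D)$, and let $\pi:R\to S$ be the ring homomorphism which
substitutes $y^h$ for $x$. The $s$-dimensional space $S$ will be the space of
secrets. Note that $\pi(D)=0$, while $\pi(M)=wy^{h(w-1)}$ is a unit of $S$.

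\begin{lemma}\label{lemma:u}
\begin{itemize}
\item[\upshape a)] $uI\subseteq I$, and $\pi(uv)=\pi(v)$ for all $v\in I$.
\item[\upshape b)] The element $\tilde u=u\,y^{wh}/x^w$ is a unit of $\Sc$. In
particular, $u$ is invertible in $K$.
\item[\upshape c)] For every $m\ge0$ the quotient $u^mI/u^{m+1}I$ has
dimension $we'$ over $\F$.
\end{itemize}
\end{lemma}
\begin{proof}
a) Choose $D^*\in\F[y]$ with $DD^*\equiv1$ modulo $E$. As $E$ annihilates
$(x-y^h)M^2$ in $R$, dividing this element by $D$ is the same as multiplying
it by $D^*$. Therefore
$$
   uD=D+y^e(x-y^h)M,\qquad uM=M+y^eD^*(x-y^h)M^2 .
$$
Both elements are in $I$, and $\pi$ sends the added terms to zero. The claim
follows as $D$ and $M$ generate $I$.

b) We have $\tilde u=(y^s/D)(1-x^{-w}y^{-e})$. By Lemma \ref{lemma:fractions}
the elements $y^s/D$, $D/y^s$ and $y^{-e}$ are in $\Sc$. Multiplication by
$1-x^{-w}y^{-e}$ is an endomorphism of the free $\OO$-module $\Lambda$ which
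is the identity modulo $x^{-1}$, so it is bijective.

c) By b) it is enough to take $m=0$. Since $DR\subseteq I\subseteq R$, the
$\F[x]$-module $I$ is free of rank $d$. The dimension of $I/uI$ is then the
degree in $x$ of the determinant of multiplication by $u$ on $K$. By the
Chinese remainder theorem $K$ is the product of $\F(x)[y]/((x-y^h)M^2)$ and
$\F(x)[y]/(E)$. On the first factor $(u-1)^2=0$, and the determinant is $1$.
The second factor has dimension $e'$. If $e'>0$, then $e=0$ and
$u=(x^w-1)/D$, whose determinant on this factor is a non-zero constant times
$(x^w-1)^{e'}$.
\end{proof}

Let $I(a,b)\subset I$ be the image of those polynomials in the ideal $(M,D)$
of $\F[x,y]$ which have degree at most $a$ in $x$ and at most $b$ in $y$. The
dealer will use the finite dimensional space
\begin{equation}\label{eq:W}
   W=\sum_{c} u^{\ell-c}\,I(a_c+w-1,\;wb_c+s-1),
\end{equation}
where the sum is over the indices of the corners. By Lemma \ref{lemma:u},
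$W\subseteq I$. If $j_\ell=0$, then $c=\ell$ does not occur, and
$W\subseteq uI$.

\begin{lemma}\label{lemma:degree}
Let $1\le k\le\ell$. Suppose $A\in\F[x]$ has degree $i_k$, and $B\in\F[y]$ has
degree $wj_k$ and is coprime to $E$. Then
$$
    \frac{v}{u^{\ell-k+1}AB}\in x^{w-2}\Lambda \qquad\mbox{for all } v\in W .
$$
\end{lemma}
\begin{proof}
It is enough to check this for $v=u^{\ell-c}x^ay^b$ with $a\le a_c+w-1$ and
$b\le wb_c+s-1$. Let $n=k-1-c$, an integer of either sign. Then
$a_c=i_k-nw-1$ and $b_c=j_k+(n+1)h-1$, which gives
$$
   a+nw\le \deg A+w-2,\qquad b-nwh-(d-1)\le\deg B .
$$
Now
$$
  \frac{v}{u^{\ell-k+1}AB}=\frac{u^nx^ay^b}{AB}
  =\tilde u^{\,n}\cdot\frac{x^{a+nw}}{A}\cdot
    \frac{y^{\,b-nwh-(d-1)}}{B}\cdot y^{d-1}.
$$
The first factor is in $\Sc$ by Lemma \ref{lemma:u}, and the second is in
$x^{w-2}\OO$. The third is in $\Sc$ by Lemma \ref{lemma:fractions}, where a
negative power of $y$ is moved to the denominator. The last factor is in
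$\Lambda$.
\end{proof}

\subsection{The scheme}

\begin{proof}[Proof of Proposition \ref{prop:scheme}]
Assign to each $p\in N_1$ an ideal $(x-\xi_p)R$, and to each $q\in N_2$ an
ideal $(y^w-\eta_q)R$, where $\xi_p,\eta_q\in\F$ and $\eta_q\ne\gamma^w$. The
former ideals have codimension $d$. The latter have codimension $w(2w-1)$,
because the leading coefficient $E$ of $C$ is invertible modulo $y^w-\eta_q$.
Likewise $DR$ has codimension $s(2w-1)$, and by Lemma \ref{lemma:u} the ideal
$u^\ell I$ has codimension at most $s(2w-1)+\ell we'$.

Choose the values one by one so that each new ideal is comaximal with the
earlier ones, with $DR$, and with $u^\ell I$. An ideal of codimension $m$ has
at most $m$ zeros over the algebraic closure of $\F$, and each zero forbids at
most one value. Hence the choice is possible when $\F$ is large enough.

For $1\le k\le\ell$ fix an $\F$-linear map $\theta_k:I\to\F^{we'}$ whose
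restriction to $u^{\ell-k}I$ has kernel exactly $u^{\ell-k+1}I$. It exists by
Lemma \ref{lemma:u}\,c).

The dealer picks $v\in W$ uniformly, and the secret is $\pi(v)$. Each
participant gets the residue of $v$ modulo his or her ideal. In addition, for
every $k$ with $j_k\ge1$, the vector $\theta_k(v)$ is distributed in $N_2$ by
an independent Shamir scheme with threshold $j_k$. (When $w\ge h$ these
vectors are empty.) The share sizes are as stated. For a set $J$ of
participants write
$$
   A=\prod_{p\in J\cap N_1}(x-\xi_p),\qquad
   B=\prod_{q\in J\cap N_2}(y^w-\eta_q).
$$

a) Let $J$ have the point $(i_k,j_k)$, and suppose that all its shares are
zero. We show $\pi(v)=0$. The threshold shares give $\theta_m(v)=0$ for every
$m\ge k$ with $j_m\ge1$. Using these equations for $m=\ell,\ell-1,\dots,k$ in
turn we get $v\in u^{\ell-k+1}I$; if $j_\ell=0$, the first step is replaced by
$W\subseteq uI$. The ideal $u^{\ell-k+1}I$ contains $u^\ell I$, so this ideal
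and the ideals of the members of $J$ are pairwise comaximal. As $v$ lies in
each of them, it lies in their product:
$$
    v=AB\,u^{\ell-k+1}v' \qquad\mbox{for some } v'\in I .
$$
By Lemma \ref{lemma:degree}, $v'\in x^{w-2}\Lambda$. The coordinates of $v'$
in the basis $1,y,\dots,y^{d-1}$ are therefore polynomials in $x$ of degree at
most $w-2$ (zero if $w=1$). The polynomial which represents $v'$ in this way
belongs to the ideal $(M,D)$, since $M$ divides $C$. Modulo $D$ it is a
multiple of $M$, which is monic of degree $w-1$ in $x$. Hence it is zero
modulo $D$, and $\pi(v')=0$. By Lemma \ref{lemma:u}\,a),
$\pi(v)=\pi(AB)\pi(v')=0$.

b) Let the point of $J$ be below the corner $(a_c,b_c)$. Take any
$\tau\in\F[y]$, and let $\varphi$ be the remainder of $\tau M$ on division by
$D$. Then $\varphi\in I(w-1,s-1)$, and so
$$
    v=AB\,u^{\ell-c}\varphi\in W .
$$
Since $u^{\ell-c}\varphi\in R$, all residues of $v$ held by $J$ are zero. For
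$k>c$ we have $v\in u^{\ell-c}I\subseteq u^{\ell-k+1}I$, thus
$\theta_k(v)=0$. For $k\le c$ the set $J$ has at most $b_c=j_c-1<j_k$ members
in $N_2$. In both cases the randomness of the Shamir scheme can be chosen so
that the shares of $J$ are zero. This gives an element of the kernel of $J$
with secret
$$
    \pi(v)=\pi(AB)\,\pi(M)\,\tau .
$$
Here $\pi(M)$ is a unit of $S$. So is $\pi(AB)$, because $AB$ is invertible
modulo $DR$. As $\tau$ is arbitrary, the secret takes every value in $S$ on
the kernel of $J$.
\end{proof}

\subsection{Balancing the share sizes}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound was proved in Section \ref{sec:lower}. Since $w\ge h$,
Proposition \ref{prop:scheme} applies to $\Gamma$ with $e'=0$, and gives the
relative share sizes
$$
   H_1=\frac{h(2w-1)}{wh+w-h},\qquad V_1=\frac{w(2w-1)}{wh+w-h}.
$$
Apply it again with the groups interchanged. The corners are the same, the
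roles of $w$ and $h$ are exchanged, and $L'$ becomes $L$. The secret size is
$wh$, members of $N_2$ get $h(2w-1)$ symbols, and members of $N_1$ get
$h(2h-1)+Lh(w-h)$ symbols. Thus
$$
   H_2=\frac{2h-1+L(w-h)}{w},\qquad V_2=\frac{2w-1}{w}.
$$
Both pairs satisfy (\ref{eq:line}) with equality. Indeed,
$V_1-1=(w-1)(2w-h)/(wh+w-h)$ and $V_2-1=(w-1)/w$, so the two claims reduce to
the identities
\begin{align*}
  h(2w-1)+(L-1)(2w-h)+(L-2)(h-1)w&=L\,(wh+w-h),\\
  2h-1+L(w-h)+(L-1)+(L-2)(h-1)&=Lw .
\end{align*}
Moreover $H_1\le V_1$, and $H_2\ge V_2$ since $L\ge2$. Some rational convex
combination of the two pairs therefore has $H=V$. It also satisfies
(\ref{eq:line}) with equality, so the common value is the one in
(\ref{eq:main}). Independent copies of the two schemes, taken in the right
proportion and with their secrets concatenated, realize this combination.

If $\Gamma$ has no tails, every unqualified point is below a corner. The
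combined scheme is then perfect and meets the lower bound. This applies in
particular to the group sizes $i_\ell$ and $j_1$, and Lemma
\ref{lemma:extend} yields (\ref{eq:main}) for all group sizes.

If $\Gamma$ has tails, write the secret as a sum of independent uniform
vectors. Distribute one of them by the combined scheme. If $i_1\ge1$,
distribute another with threshold $i_1$ in $N_1$, and if $j_\ell\ge1$, a
further one with threshold $j_\ell$ in $N_2$. Qualified sets recover all
summands. An unqualified set is below a corner or misses one of the
thresholds, and so learns nothing about one of the summands. The complexity
grows by at most $1$.
\end{proof}

\section{Two further families}\label{sec:further}

For the families in this section simpler schemes meet the Shannon bound, with
arbitrary group sizes. The lower bounds are those of \cite{cmp}, and are also
special cases of Theorem \ref{thm:lower}. As before, $\F$ is a sufficiently
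large prime field. The first theorem was proved for $j_2=0$ in \cite{fmpv},
and for $h=1$ in \cite{cmp}.

\begin{theorem}\label{thm:two}
Let $\Gamma$ have two minimal points, with $i_1\ge1$, $w\ge h$ and $w\ge2$.
Then $\lambda(\Gamma)=\sigma(\Gamma)=\kappa(\Gamma)=2-1/w$.
\end{theorem}
\begin{proof}
Fix distinct elements $\alpha_1,\dots,\alpha_w$ and $\beta_1,\dots,\beta_h$ of
$\F$. The dealer picks polynomials $P_1,\dots,P_h$ of degree less than $i_2$,
polynomials $P_{h+1},\dots,P_w$ of degree less than $i_1$, and polynomials
$Q_1,\dots,Q_w$ of degree less than $j_1$, uniformly subject to
$$
    P_r(\alpha_m)=Q_m(\beta_r)\qquad(1\le r\le h,~1\le m\le w).
$$
The dealer also picks a vector $z\in\F^w$ with coordinate sum zero. The secret
is the vector with coordinates $P_m^*+Q_m^*+z_m$, where the star denotes the
coefficient of the highest permitted power. A member $p$ of $N_1$ gets all
values $P_m(\xi_p)$, and a member $q$ of $N_2$ gets all values $Q_m(\eta_q)$.
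The vector $z$ is distributed with threshold $i_2$ in $N_1$, and independently
with threshold $j_1$ in $N_2$. The secret has size $w$, and each share has
size at most $2w-1$.

For a set $J$ let $A(x)$ and $B(y)$ be the monic polynomials whose roots are
the $\xi_p$ and the $\eta_q$ of its members, respectively. Choose these
evaluation points distinct from each other and from the $\alpha_m$ and
$\beta_r$, and such that
\begin{equation}\label{eq:sum}
    \sum_{m=1}^w A(\alpha_m)+\sum_{r=1}^h B(\beta_r)\ne0
\end{equation}
for every $J$ with point $(i_2-1,j_1-1)$. This is possible in a large field:
the left hand side is a non-zero polynomial in the evaluation points, as the
product of the $\xi_p$ has coefficient $\pm w$.

A set at $(i_1,j_1)$ finds $z$, all $Q_m$, and $P_{h+1},\dots,P_w$. It then
knows $i_1+w=i_2$ values of each remaining $P_r$. A set at $(i_2,j_2)$ finds
$z$ and all $P_m$, and then knows $j_2+h=j_1$ values of each $Q_m$. Both sets
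recover the secret.

It remains to look at the kernels at the maximal unqualified points. Below,
$c\in\F^w$ is arbitrary, and all data not mentioned are zero. At
$(i_1-1,n_2)$ take $P_r=c_rA\prod_m(x-\alpha_m)$ for $r\le h$ and $P_r=c_rA$
for $r>h$; the secret is $c$. At $(n_1,j_2-1)$, if $j_2\ge1$, take
$Q_m=c_mB\prod_r(y-\beta_r)$; the secret is again $c$. At $(i_2-1,j_1-1)$ both
thresholds are missed, so varying $z$ gives all secrets with coordinate sum
zero. The choice $P_r=B(\beta_r)A$ for $r\le h$ and $Q_m=A(\alpha_m)B$ gives
one more secret, whose coordinate sum is non-zero by (\ref{eq:sum}).
\end{proof}

The next theorem was proved for equal widths in \cite[Theorem 5.1]{cmp}. Its
proof stacks ramp schemes, as is done for non-perfect uniform secret sharing
in \cite{fhkp,yff}, and then extracts a perfect scheme by a standard generic
projection.

\begin{theorem}\label{thm:height1}
Suppose $\ell\ge2$, $i_1\ge1$, all heights are $1$, and every width is at
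least $2$ and at least
$$
   \kappa_0=1+(\ell-1)\Big/\Big(1+\sum_{k=1}^{\ell-1}\frac1{w_k-1}\Big).
$$
Then $\lambda(\Gamma)=\sigma(\Gamma)=\kappa(\Gamma)=\kappa_0$.
\end{theorem}
\begin{proof}
Let $\rho_k=(\kappa_0-1)/(w_k-1)\le1$, and let $m$ be a common denominator of
these numbers. Define $\alpha$ and $\beta$ by $\alpha(0)=\beta(0)=0$ and by
their increments. The increment $\alpha(i)-\alpha(i-1)$ is $m$ when $i$ is one
of the $i_k$, it is $m\rho_k$ when $i_k<i<i_{k+1}$, and it is zero otherwise.
The increment $\beta(j)-\beta(j-1)$ is $m\kappa_0$ when $j_\ell\le j\le j_1$,
and zero otherwise. Since $\alpha(i_{k+1})-\alpha(i_k)=m\kappa_0$, the sum
$\alpha(i)+\beta(j)$ takes the same value $t$ at all minimal points. It is
$t-m$ at $(i_{k+1}-1,j_k-1)$ and at $(i_1-1,n_2)$, and it is $t-m\kappa_0$ at
$(n_1,j_\ell-1)$ if $j_\ell\ge1$. So it is at least $t$ at qualified points
and at most $t-m$ at unqualified ones.

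A finitely supported sequence of non-negative integers is a sum of indicator
functions of intervals, with one interval for each unit of upward jump. For
the increments of $\alpha$ the number of intervals is
$m+m\sum_k(1-\rho_k)=m\kappa_0$, and for those of $\beta$ it is $m\kappa_0$ as
well. For each interval $(a,b]$ pick an independent polynomial of degree less
than $b$, and give each member of the corresponding group its value at his or
her own evaluation point. Call the top $b-a$ coefficients the \emph{message}.
On the kernel of $i$ members the messages form a space whose dimension is the
number of integers in $(a,b]$ exceeding $i$.

Let $Z$ be the space of all messages together, and let $Z_J$ be the image in
$Z$ of the kernel of $J$. If $J$ has the point $(i,j)$, then
$\dim Z_J=\dim Z-\alpha(i)-\beta(j)$. With $t'=\dim Z-t$, this is at most $t'$
for qualified $J$ and at least $t'+m$ for unqualified $J$. As the field is
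large, there are linear maps $\psi:Z\to\F^{t'}$ and $\chi:Z\to\F^m$ such that
$\psi$ is injective on $Z_J$ for every qualified $J$, and $(\psi,\chi)$ is
surjective on $Z_J$ for every unqualified $J$. Restrict the dealer's choice to
$\psi=0$, and let $\chi$ be the secret. The scheme is perfect, its secret has
size $m$, and its shares have size at most $m\kappa_0$.
\end{proof}

The main question left open concerns tails. They do not affect the Shannon
complexity, and by Theorems \ref{thm:two} and \ref{thm:height1} they do not
affect the true complexity when $i_1\ge1$ and either $\ell=2$ or $h=1$. In
general we can bound their effect only by the additive $1$ of Theorem
\ref{thm:main}. Either this term can be removed, or there is a regular
staircase whose linear complexity depends on the number of participants. It
would also be interesting to know for which irregular staircases Theorem
\ref{thm:lower} is tight; by \cite[Theorem 4.5]{cmp} it is not tight for all
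of them.

\end{document}
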